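# Convex Regularization and Mirror Descent Are Minimax Optimal on Reproducing Kernel Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent solves convexly regularized least squares problems on reproducing kernel Banach spaces (RKBS). With the usual norm-based regularizers, however, the solution can miss the minimax risk by a power of the sample size. We prove that this loss can always be avoided. For every convex class of functions, every fixed design and Gaussian noise, there is a convex regularizer whose worst-case risk is at most 7 times the minimax risk over all estimators. No entropy, symmetry or smoothness condition is needed. Consequently, every ball in a reflexive RKBS admits a mirror map for which regularized mirror descent converges linearly to an estimator that is minimax up to a universal constant. The regularizer comes from the optimal transport of the law of the data to the law of the noise.

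We also obtain a sharp oracle inequality for every prior. For random designs, we construct a regularizer that does not depend on the sample and attains the Yang–Barron rate on every uniformly bounded class. Its mirror map has an explicit inverse.

## 1 Introduction

In regression we observe pairs $(x_i,y_i)_{i=1}^n$ with $y_i=f^*(x_i)+\sigma\varepsilon_i$, where the $\varepsilon_i$ are independent standard Gaussian variables. The unknown function $f^*$ belongs to a model class $\mathcal F$, such as a ball in a Banach space $\mathcal B$ of functions. The standard estimator is

$$\hat f\in\arg\min_{f\in\mathcal B}\ \frac12\sum_{i=1}^n(y_i-f(x_i))^2+\Psi(f),\tag{1}$$

where $\Psi$ is convex and does not depend on the labels. Kernel ridge regression, the Lasso and least squares under convex constraints all have this form.

Kumar, Belkin and Pandit (2024) developed a mirror descent algorithm (MDA) for (1) when $\mathcal B$ is an RKBS. Their aim was to use model classes richer than Hilbert spaces while keeping control of the optimization error. They raised the question of statistical efficiency, and proved convergence rates for the training objective.

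The error in estimating $f^*$ is a separate matter. Least squares over a large convex class can converge at a suboptimal rate (Birgé and Massart, 1993; Chatterjee, 2014). The estimators known to be optimal for general classes use tests between packing points, or aggregation, and are not of the form (1). This leaves a basic question: *for a convex model class, does one lose statistical accuracy by insisting on a convex regularizer?*

Our contributions are as follows.

1. **Optimality of convex regularization.** The loss is at most a universal constant (Theorem 7).

   **Informal Theorem 1.** *For every convex class and every fixed design, some convex $\Psi$ makes the worst-case risk of (1) at most 7 times the minimax risk.*

   The constant cannot be 1, and no constant works for all nonconvex classes. For a ball in a reflexive RKBS, we construct a mirror map for which the MDA converges linearly and reaches 9 times the minimax risk (Theorem 11).

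2. **A convex regularizer for every prior.** Given a prior, we choose the estimator whose residual has exactly the law of the noise and is the gradient of a convex function. This estimator has the form (1). It satisfies the oracle inequality usually obtained by mixing estimators (Theorem 5).

3. **Random design.** We bound the prediction error for a regularizer that is fixed before the sample is drawn (Theorem 12).

   **Informal Theorem 2.** *Let $\mathcal F$ be uniformly bounded, with $L_2(P)$ metric entropy of order $\epsilon^{-p}$ for some $p>0$. Then (1) attains the minimax rate $n^{-2/(2+p)}$ with a convex $\Psi$ that depends only on $\mathcal F,P,n$ and $\sigma$.*

These results concern what convex regularization can achieve. We bound the number of mirror steps, but we do not claim that a step can be computed in polynomial time.

### 1.1 Related Work

**Mirror descent.** Srebro, Sridharan and Tewari (2011) showed that a suitable mirror map gives nearly optimal regret for a general class of online convex problems. Our results are a counterpart for regression. Wegel, Kur and Rebeschini (2025) transfer risk bounds from constrained least squares to early-stopped mirror descent. Learning by mirror descent in Banach spaces is also studied by Schölpple, Liu and Steinwart (2026) and by Bai, Lu and Shi (2026).

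**Estimation over convex sets.** Neykov (2023) determined the minimax rate for every bounded convex set, using an iterated packing estimator. Convex methods were known to be optimal under structural assumptions. Linear shrinkage is within a factor 1.25 of minimax on orthosymmetric, quadratically convex bodies (Donoho, Liu and MacGibbon, 1990), and soft thresholding is rate optimal on $\ell_p$ balls (Donoho and Johnstone, 1994).

The closest earlier result is due to Kur, Putterman and Rakhlin (2023). They proved that the variance of least squares over a convex class is at most of minimax order, so that any suboptimality comes from bias. Lemma 9 is a version of their bound with an explicit constant. Our main step is to control the bias within the family (1). To our knowledge, this had not been done for arbitrary convex sets.

**Scope of convex penalties.** Every convexly penalized least squares estimator is admissible up to a constant (Chen, Guntuboyina and Zhang, 2017), which does not imply minimaxity. Posterior means are penalized least squares estimators, but their penalties are generally nonconvex (Gribonval, 2011). Convex penalties can fail to reach the Bayes risk (Celentano and Montanari, 2022).

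**Aggregation and transport.** Bounds like those in Theorems 5 and 12 are known for mixtures (Yang and Barron, 1999; Leung and Barron, 2006) and for $Q$-aggregation (Lecué and Rigollet, 2014). The latter is convex in the aggregation weights, but its penalty contains a concave quadratic in the fitted values. García Trillos and Sen (2024) use optimal transport to make the law of a denoiser match the prior. We match the law of the residual to the noise instead.

### 1.2 Roadmap

Section 2 gives the definitions, the cited tools and the algorithm. Section 3 states and proves the main results. Section 4 works out an explicit mirror map. Three technical proofs are in Appendix A.

## 2 Preliminaries

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\gamma_\theta=N(\theta,I_n)$ and $\gamma=\gamma_0$. Measures and their densities share a symbol. The vectors $\xi,\xi'$ are independent with law $\gamma$. For a random vector $W$, let $\operatorname{Var}W=\mathbb E|W-\mathbb EW|^2$. Relative entropy is denoted by $\mathrm{KL}$, and logarithms are natural. Convex regularizers are proper and lower semicontinuous, and may take the value $+\infty$.

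*Reproducing kernel Banach spaces.* An RKBS is a Banach space $\mathcal B$ of functions on a set $\mathcal X$ whose point evaluations are continuous. We denote evaluation at $x$ by $K(x,\cdot)\in\mathcal B^*$, so that $f(x)=\langle f,K(x,\cdot)\rangle$. We write $f(\mathbf x)=(f(x_1),\dots,f(x_n))$.

### 2.1 Basic Definitions and Tools

**Definition 1 (Proximal map).** A map $T:\mathbb R^n\to\mathbb R^n$ is *proximal* if, for some convex regularizer $\psi$,
$$T(y)=\arg\min_\theta\ \tfrac12|y-\theta|^2+\psi(\theta).$$

We use five published results.

**(F1)** A map is proximal if and only if it is 1-Lipschitz and is the gradient of a convex function. If $T$ is proximal, so is $\mathrm{id}-T$ (Moreau, 1965).

**(F2)** Let $\rho$ be a smooth positive probability density on $\mathbb R^n$ with finite second moment. There is a smooth convex $u$ such that $\nabla u$ is a diffeomorphism of $\mathbb R^n$ carrying $\rho$ to $\gamma$ (Brenier, 1991; Cordero-Erausquin and Figalli, 2019). If $-D^2\log\rho\preceq I$, then $D^2u\preceq I$. This last statement is the contraction theorem of Caffarelli (2000), in the form given by Chewi and Pooladian (2023).

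**(F3)** The quadratic Wasserstein distance satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ (Talagrand, 1996). In particular, every $\ell$-Lipschitz map $F$ into a Euclidean space satisfies
$$\Big|\int F\,d\nu-\int F\,d\gamma\Big|^2\le2\ell^2\,\mathrm{KL}(\nu\|\gamma).$$

**(F4)** For a prior $\pi$, let $I(\pi)=\int\mathrm{KL}(\gamma_\theta\|\pi*\gamma)\,d\pi(\theta)$. Among priors on a compact set $\Theta$, this quantity has a maximum $\operatorname{Cap}(\Theta)$. A maximizer $\pi$ satisfies $\mathrm{KL}(\gamma_\theta\|\pi*\gamma)\le\operatorname{Cap}(\Theta)$ for all $\theta\in\Theta$ (Kemperman, 1974).

**(F5)** Let $W$ be bounded and independent of $\xi$, and put $Y_s=\sqrt s\,W+\xi$. The function $\operatorname{mmse}(s)=\mathbb E|W-\mathbb E[W\mid Y_s]|^2$ is nonincreasing. The mutual information satisfies $\frac d{ds}I(W;Y_s)=\frac12\operatorname{mmse}(s)$ (Guo, Shamai and Verdú, 2005).

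We also use the elementary identity
$$\int\mathrm{KL}(\gamma_\theta\|\rho)\,d\pi(\theta)=I(\pi)+\mathrm{KL}(\pi*\gamma\|\rho).\tag{2}$$

### 2.2 Problem Setup and Algorithm

Fix the design $x_1,\dots,x_n$ and let $\Theta=\{f(\mathbf x):f\in\mathcal F\}$. The vector of labels is $y=\theta+\sigma\xi$ for some $\theta\in\Theta$. Define the risk and the minimax risk by
$$\mathsf R(T,\theta)=\mathbb E|T(\theta+\sigma\xi)-\theta|^2,\qquad \mathsf R^*(\Theta)=\inf_T\sup_{\theta\in\Theta}\mathsf R(T,\theta).$$
The infimum runs over all measurable maps. Suppose that the proximal map $T$ of $\psi$ takes values in the span of $\Theta$. Then $T(y)$ is the vector of fitted values of (1) with $\Psi(f)=\psi(f(\mathbf x))$.

We will twice use the following *compactness principle*. If proximal maps $T_k$ have bounded risk at one point, then a subsequence converges locally uniformly to a proximal map $T$, and $\mathsf R(T,\theta)\le\limsup_k\mathsf R(T_k,\theta)$ for all $\theta$. This follows from (F1), the Arzelà–Ascoli theorem and Fatou's lemma.

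**Mirror descent.** We use the regularized MDA of Kumar, Belkin and Pandit, in which the regularizer $\Phi$ also serves as the mirror map. We absorb the regularization parameter into $\Phi$. Starting from $a_0=0\in\mathbb R^n$, the iteration is
$$f_t=(\partial\Phi)^{-1}\Big(\sum_{i=1}^na_{t,i}K(x_i,\cdot)\Big),\qquad a_{t+1}=(1-\eta)a_t+\eta\,(y-f_t(\mathbf x)).\tag{3}$$

### 2.3 Mirror Maps

**Definition 2 (Mirror map).** A convex regularizer $\Phi$ on $\mathcal B$ is a *mirror map* if each $g\in\mathcal B^*$ is a subgradient of $\Phi$ at exactly one point, denoted $(\partial\Phi)^{-1}(g)$. For $\alpha>0$, it is *$\alpha$-strongly convex on the sample* if
$$\langle f-f',g-g'\rangle\ge\alpha|f(\mathbf x)-f'(\mathbf x)|^2\quad\text{whenever }g\in\partial\Phi(f),\ g'\in\partial\Phi(f').$$

The next lemma is a standard contraction argument. We give the proof in Appendix A.1.

**Lemma 3.** *Let $\Phi$ be a mirror map that is $\alpha$-strongly convex on the sample, and let $\eta=\alpha/(1+\alpha)$. Then (1) with $\Psi=\Phi$ has a unique solution $\hat f$. With $\hat a=y-\hat f(\mathbf x)$,*
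$$\alpha|f_t(\mathbf x)-\hat f(\mathbf x)|\le|a_t-\hat a|\le(1+\alpha)^{-t}|\hat a|.$$

## 3 Theoretical Results: Minimax Optimality

### 3.1 Suboptimality of norm-based regularizers

We first show that tuning a function of the norm is not enough, even in a Hilbert space. The example follows those of Zhang (2013) and Chatterjee (2014) for constrained least squares.

**Proposition 4.** *Let $\sigma=1$ and let $n$ be large. There is a reproducing kernel Hilbert space on $n$ points whose unit ball has $\mathsf R^*\le2$ and has the following property. Every estimator (1) with $\Psi=\omega(\|\cdot\|)$, where $\omega$ is nondecreasing, has worst-case risk at least $n^{1/3}/32$. This holds even if $\omega$ depends on the labels.*

*Proof.* Let $L=n^{1/3}$ and $\|\theta\|^2=\sum_i\theta_i^2/\mu_i$, with $\mu=(1,\dots,1,L)$. The estimator $(0,\dots,0,y_n)$ has risk at most 2 on the unit ball.

A solution $\hat\theta$ of (1) minimizes $|y-\theta|$ over the ball of radius $\|\hat\theta\|$. Hence $\hat\theta_i=\mu_iy_i/(\mu_i+\lambda)$ for some $\lambda\in[0,\infty]$.

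Take $\theta=\sqrt L\,e_n$. With probability at least $1/2$, both $\sum_{i<n}\xi_i^2\ge n/2$ and $|\xi_n|\le\sqrt L/2$. On this event, if $\lambda\le L$, the first $n-1$ coordinates contribute squared error at least $n/(8L^2)=L/8$. If $\lambda>L$, then $\hat\theta_n\le\frac34\sqrt L$, and the squared error is at least $L/16$. ∎

### 3.2 An oracle inequality from optimal transport

**Theorem 5 (Oracle inequality).** *For every probability measure $\pi$ on $\mathbb R^n$, there is a proximal map $T_\pi$ such that, for all $\theta\in\mathbb R^n$,*
$$\mathsf R(T_\pi,\theta)\le2\sigma^2\,\mathrm{KL}\big(N(\theta,\sigma^2I)\,\big\|\,\pi*N(0,\sigma^2I)\big).$$
*In particular, if $\pi$ has atoms $\theta_j$ with masses $\pi_j$, then*
$$\mathsf R(T_\pi,\theta)\le\inf_j\Big\{|\theta-\theta_j|^2+2\sigma^2\log\frac1{\pi_j}\Big\}.$$

*Proof.* By scaling, assume $\sigma=1$. First suppose that $\pi$ has compact support. Let $\rho=\pi*\gamma$, and let $m(y)$ and $\Sigma(y)$ be the posterior mean and covariance. Differentiating under the integral gives
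$$\nabla\log\rho(y)=m(y)-y,\qquad -D^2\log\rho(y)=I-\Sigma(y)\preceq I.$$
Let $u$ be given by (F2), so that $0\prec D^2u\preceq I$. Define
$$T_\pi(y)=y-\nabla u(y).\tag{4}$$
This map is proximal by (F1).

To bound its risk, we use the computation behind the transport proof of (F3) (Cordero-Erausquin, 2002). The change of variables formula gives
$$\rho(y)=\gamma(\nabla u(y))\det D^2u(y).\tag{5}$$
Put $z=\nabla u(\theta+\xi)$ and $A=D^2u(\theta+\xi)$. The estimation error is $T_\pi(\theta+\xi)-\theta=\xi-z$. By (5),
$$\mathrm{KL}(\gamma_\theta\|\rho)=\mathbb E\big[\tfrac12|z|^2-\tfrac12|\xi|^2-\log\det A\big].$$
All terms are integrable, because $\nabla u$ is Lipschitz and $\log\rho$ has at most quadratic growth. Gaussian integration by parts gives $\mathbb E\langle\xi,z-\xi\rangle=\mathbb E\operatorname{tr}(A-I)$. Therefore
$$\mathrm{KL}(\gamma_\theta\|\rho)=\tfrac12\mathbb E|z-\xi|^2+\mathbb E\big[\operatorname{tr}(A-I)-\log\det A\big]\ge\tfrac12\mathsf R(T_\pi,\theta),$$
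where we used $s-1-\log s\ge0$ for each eigenvalue $s$ of $A$.

For general $\pi$, condition it on balls $B_k$ increasing to $\mathbb R^n$. The resulting mixture densities $\rho_k$ satisfy $\rho_k\ge\int_{B_k}\gamma_{\theta'}\,d\pi(\theta')$, and the right side increases to $\rho$. By monotone convergence, $\limsup_k\mathrm{KL}(\gamma_\theta\|\rho_k)\le\mathrm{KL}(\gamma_\theta\|\rho)<\infty$. The compactness principle gives $T_\pi$.

The second assertion follows from $\rho\ge\pi_j\gamma_{\theta_j}$. ∎

We will also need to know where the estimator takes its values. The proof is in Appendix A.2.

**Lemma 6.** *If $\pi$ is supported on a compact convex set, then the map (4) takes values in that set.*

### 3.3 Fixed design: optimality on every convex class

For $\sigma=1$, Theorem 5 and (F4) give worst-case risk at most $2\operatorname{Cap}(\Theta)$. This can be much larger than the minimax risk. For example, the capacity of $[-L,L]$ grows like $\log L$, while its minimax risk is below 1.

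We remove this gap by averaging the estimator over random translations. The squared bias is then bounded by a *difference* of two capacities, and convexity controls that difference.

**Theorem 7 (Main theorem).** *For every nonempty convex set $\Theta\subseteq\mathbb R^n$ and every $\sigma>0$, there is a proximal map $T$ such that*
$$\sup_{\theta\in\Theta}\mathsf R(T,\theta)\le7\,\mathsf R^*(\Theta).$$
*The map takes values in the closure of $\frac32\Theta-\frac12\Theta$. Moreover, for every $\theta\in\mathbb R^n$ and $s>0$, with probability at least $1-e^{-s^2/2}$,*
$$|T(\theta+\sigma\xi)-\theta|\le\operatorname{dist}(\theta,\Theta)+\sqrt{7\,\mathsf R^*(\Theta)}+\sigma s.$$

The proof uses two lemmas. In both, $\sigma=1$, the set $\Theta$ is compact and convex, and $\mathsf R^*=\mathsf R^*(\Theta)$. Recall that the Bayes risk of any prior on $\Theta$ is at most $\mathsf R^*$.

**Lemma 8 (Growth of capacity).**
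$$2\big[\operatorname{Cap}(\tfrac32\Theta)-\operatorname{Cap}(\tfrac12\Theta)\big]\le\big(\tfrac54+\log4\big)\mathsf R^*.$$

*Proof.* Choose a random vector $W\in\Theta$ such that the law of $\frac32W$ attains $\operatorname{Cap}(\frac32\Theta)$. For $s\ge1$, we have $\operatorname{mmse}(s)\le\operatorname{mmse}(1)\le\mathsf R^*$.

For $0<s\le1$, fix $\theta_0\in\Theta$. The vector $\sqrt s\,W+(1-\sqrt s)\theta_0$ lies in $\Theta$, and its Bayes risk is $s\operatorname{mmse}(s)$. Thus $\operatorname{mmse}(s)\le\mathsf R^*/s$.

Since $I(W;Y_{1/4})\le\operatorname{Cap}(\frac12\Theta)$, (F5) bounds the left side of the lemma by
$$\int_{1/4}^{9/4}\operatorname{mmse}(s)\,ds\le\mathsf R^*\Big(\int_{1/4}^1\frac{ds}s+\frac54\Big).\qquad∎$$

**Lemma 9 (Variance of a Lipschitz map).** *If $F:\mathbb R^n\to\Theta$ is $\ell$-Lipschitz with $\ell<1$, then $(1-\ell^2)\operatorname{Var}F(\xi)\le\mathsf R^*$.*

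*Proof.* Use $W=F(\xi')$ as a prior, and let $Y=W+\xi$. Identity (2) with $\rho=\gamma_{\mathbb EW}$ gives
$$I(\xi';Y)=I(W;Y)\le\tfrac12\operatorname{Var}W.$$
Apply (F3) to the conditional law of $\xi'$ given $Y$, and average over $Y$. This yields
$$\operatorname{Var}\mathbb E[W\mid Y]\le2\ell^2I(\xi';Y)\le\ell^2\operatorname{Var}W.$$
The Bayes risk equals $\operatorname{Var}W-\operatorname{Var}\mathbb E[W\mid Y]$, so it is at least $(1-\ell^2)\operatorname{Var}W$. ∎

*Proof of Theorem 7.* By scaling, assume $\sigma=1$. Replacing $\Theta$ by its closure does not change $\mathsf R^*$, because risk functions are lower semicontinuous by Fatou's lemma. First suppose that $\Theta$ is compact.

*Construction.* Let $\pi$ attain $\operatorname{Cap}(\frac32\Theta)$, and let $\rho$, $u$ and $T_\pi$ be as in (4). Let $S$ be independent of the noise, with a law that attains $\operatorname{Cap}(\frac12\Theta)$. Define the deterministic map
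$$T(y)=\mathbb E_S\big[T_\pi(y+S)-S\big]=y-\mathbb E_S\nabla u(y+S).\tag{6}$$
It is a gradient, and its Jacobian lies between $0$ and $I$. Hence it is proximal. By Lemma 6,
$$T(y)\in\tfrac32\Theta-\mathbb ES\subseteq\tfrac32\Theta-\tfrac12\Theta.\tag{7}$$

*Bias.* Fix $\theta\in\Theta$ and let $\rho_\theta$ be the law of $\theta+S+\xi$. By convexity, $\theta+S\in\frac32\Theta$. Translating a prior does not change $I$, so (2) and (F4) give
$$\mathrm{KL}(\rho_\theta\|\rho)=\mathbb E_S\,\mathrm{KL}(\gamma_{\theta+S}\|\rho)-\operatorname{Cap}(\tfrac12\Theta)\le\operatorname{Cap}(\tfrac32\Theta)-\operatorname{Cap}(\tfrac12\Theta).$$
Let $\nu$ be the image of $\rho_\theta$ under $\nabla u$. This diffeomorphism carries $\rho$ to $\gamma$, so $\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(\rho_\theta\|\rho)$. By (6), the bias $\mathbb ET(\theta+\xi)-\theta$ is minus the mean of $\nu$. Now (F3) with $F=\mathrm{id}$ and Lemma 8 give
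$$|\mathbb ET(\theta+\xi)-\theta|^2\le2\,\mathrm{KL}(\nu\|\gamma)\le\big(\tfrac54+\log4\big)\mathsf R^*.$$

*Variance.* By (7), the map $F(v)=\frac23\big(T(\theta+v)+\mathbb ES\big)$ takes values in $\Theta$. It is $\frac23$-Lipschitz. Lemma 9 gives
$$\operatorname{Var}T(\theta+\xi)=\tfrac94\operatorname{Var}F(\xi)\le\tfrac94\cdot\tfrac95\,\mathsf R^*=\tfrac{81}{20}\mathsf R^*.$$
Since $\frac54+\log4+\frac{81}{20}<7$, the risk bound follows.

*Unbounded sets.* Apply the result to the intersections of $\Theta$ with increasing closed balls. Their minimax risks are at most $\mathsf R^*(\Theta)\le n$. The compactness principle gives a proximal map with the stated risk and range.

*Deviations.* The error $T(\theta+\xi)-\theta$ equals $\xi-(\mathrm{id}-T)(\theta+\xi)$. By (F1), it is 1-Lipschitz in $\theta$. Its expected norm is therefore at most $\operatorname{dist}(\theta,\Theta)+\sqrt{7\mathsf R^*}$. It is also 1-Lipschitz in $\xi$, so Gaussian concentration completes the proof. ∎

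**Remark 10.** *Convexity of the class cannot be dropped.* Let $\sigma=1$ and $\Theta=\{-L,L\}\subset\mathbb R$ with $L\ge2$. Then $\mathsf R^*\to0$ as $L\to\infty$. For a proximal $T$, the map $\mathrm{id}-T$ is nondecreasing. Hence, for $v\in[1,2]$,
$$\big(T(-L+v)+L\big)-\big(T(L-v)-L\big)\ge2v\ge2.$$
The squares of the two errors sum to at least 2. One of the two risks is thus at least $\gamma([1,2])>0.13$.

*The constant cannot be 1.* For $\Theta=[-L,L]$ with $1<L\le1.05$, the unique minimax estimator is $L\tanh(Ly)$ (Casella and Strawderman, 1981). Its slope at zero exceeds 1, so it is not proximal.

We now turn the regularizer into a mirror map.

**Theorem 11 (Minimax optimality of the MDA).** *Let $\mathcal B$ be a reflexive RKBS and let $\mathcal F=\{f:\|f\|_{\mathcal B}\le r\}$. Fix a design and $\sigma>0$. Put*
$$b=r\max_i\|K(x_i,\cdot)\|_{\mathcal B^*},\qquad\delta^2=\mathsf R^*(\Theta)/n,$$
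*and assume $b>0$. There are a mirror map $\Phi$ and a step size $\eta$, independent of the labels, for which the coefficients and fitted values in (3) converge linearly, and*
$$\sup_{f^*\in\mathcal F}\mathbb E\,\frac1n\sum_{i=1}^n\big(f_t(x_i)-f^*(x_i)\big)^2\le9\delta^2\qquad\text{for all }t\ge\frac{80b}\delta\log\frac{400b(\sigma+3b)}{\delta^2}.$$

*Proof.* By reflexivity, $\Theta$ is compact. It is also convex and symmetric, and $0<\delta\le b$. Let $T$ be given by Theorem 7, with regularizer $\psi$. Since $T$ takes values in $2\Theta$, we may set $\psi=+\infty$ outside $2\Theta$ without changing $T$.

Every reflexive space has an equivalent strictly convex norm (Lindenstrauss, 1966). Choose one with $\|\cdot\|'\le\|\cdot\|_{\mathcal B}$, and define
$$\Phi(f)=\psi(f(\mathbf x))+\frac\alpha2|f(\mathbf x)|^2+\frac\tau2\|f\|'^2,\qquad\alpha=\frac\delta{40b},\quad\tau=\frac{n\delta^2}{400r^2}.$$
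This functional is proper, lower semicontinuous, strictly convex on its domain, and of superlinear growth. By reflexivity, $\Phi-\langle\cdot,g\rangle$ has exactly one minimizer for each $g\in\mathcal B^*$. So $\Phi$ is a mirror map. Its second term makes it $\alpha$-strongly convex on the sample.

Let $\hat f$ be as in Lemma 3, and put $D=|\hat f(\mathbf x)-T(y)|$. Choose $f^\circ$ with $f^\circ(\mathbf x)=T(y)$ and $\|f^\circ\|_{\mathcal B}\le2r$. The function $\frac12|y-\cdot|^2+\psi$ is 1-strongly convex and is minimized at $T(y)$. Comparing the objective values of $\hat f$ and $f^\circ$ therefore gives
$$\tfrac12D^2\le\tfrac\alpha2\big(|T(y)|^2-|\hat f(\mathbf x)|^2\big)+2\tau r^2\le2\alpha b\sqrt n\,D+2\tau r^2.$$
Hence $D\le4\alpha b\sqrt n+2r\sqrt\tau=0.2\,\delta\sqrt n$.

Since $\hat f(\mathbf x)\in2\Theta$, we have $(\mathbb E|\hat a|^2)^{1/2}\le(\sigma+3b)\sqrt n$. Take $\eta=\alpha/(1+\alpha)$. By Lemma 3 and Theorem 7, the root mean squared error of $f_t$ is at most
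$$(\sqrt7+0.2)\,\delta+\alpha^{-1}(1+\alpha)^{-t}(\sigma+3b).$$
For the stated $t$, the last term is at most $0.1\,\delta$, because $\log(1+\alpha)\ge\alpha/2$. Finally, $\sqrt7+0.3<3$. ∎

The theorem covers the $p$-norm spaces of Kumar, Belkin and Pandit for all $1<p<\infty$. It does not require $\mathcal B$ to be isomorphic to a Hilbert space.

### 3.4 Random design: a regularizer fixed in advance

Now let $x_1,x_2,\dots$ be independent with law $P$ on a standard Borel space, and independent of the noise. Fix measurable functions $h_1,\dots,h_M$ with $|h_j|\le b$, and positive weights $\pi_j$ that sum to 1. For $\lambda$ in the probability simplex, write $h_\lambda=\sum_j\lambda_jh_j$.

We again use optimal transport, this time from the noise to the discrete measure $\pi$ (compare Aurenhammer, Hoffmann and Aronov, 1998). Put $N=n+1$ and $\zeta_j=\sigma\sum_{i=1}^N\varepsilon_ih_j(x_i)$. Let $c\in\mathbb R^M$ minimize the convex function
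$$G(c)=\mathbb E\max_l(\zeta_l-c_l)+\langle\pi,c\rangle.\tag{8}$$
A minimizer exists. Indeed, adding a constant to all coordinates leaves $G$ unchanged, and $G(c)\ge\langle\pi,c\rangle$ when $\min_lc_l=0$.

Let $A_j$ be the event that $j$ attains the maximum in (8). The one-sided derivative of $G$ in the direction $-e_j$ is $\mathbb P(A_j)-\pi_j$. At a minimizer it is nonnegative, so
$$\mathbb P(A_j)\ge\pi_j\quad\text{for every }j.\tag{9}$$
Define
$$J(\lambda)=\langle c,\lambda\rangle+\sigma^2\,\mathrm{KL}(\lambda\|\pi),\qquad\Psi(f)=\min\{J(\lambda):h_\lambda=f\},\tag{10}$$
with $\Psi=+\infty$ outside the convex hull of the $h_j$. This regularizer is convex and does not depend on the sample. Since $J$ is strictly convex, (1) has a unique solution.

**Theorem 12 (Prediction error).** *For every measurable $f^*$ with $|f^*|\le b$, the estimator (1) with regularizer (10) satisfies*
$$\mathbb E\|\hat f-f^*\|_{L_2(P)}^2\le7\max\Big\{1,\frac{4b^2}{\sigma^2}\Big\}\min_j\bigg(2\|h_j-f^*\|_{L_2(P)}+(3\sigma+b)\sqrt{\frac{\log(1/\pi_j)}n}\bigg)^2.$$

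The proof compares the sample with a copy conditioned on $A_j$. The following lemma supplies the coupling. It is proved in Appendix A.3.

**Lemma 13.** *Let $Z=(x_i,\varepsilon_i)_{i\le N}$, and let $A$ be an event determined by $Z$ with $\mathbb P(A)\ge e^{-\kappa}$. One can couple $Z$ with $Z'=(x_i',\varepsilon_i')_{i\le N}$, distributed as $Z$ conditioned on $A$, so that the following holds. For every function $d$ that depends measurably on $Z$ and satisfies $|d|\le B$,*
$$\mathbb E\sum_{i=1}^N\big(\varepsilon_id(x_i)-\varepsilon_i'd(x_i')\big)\le2\sqrt\kappa\,\Big(\mathbb E\sum_{i=1}^Nd(x_i)^2\Big)^{1/2}+B\kappa.$$

*Proof of Theorem 12.* Let $\tilde f=h_{\tilde\lambda}$ be the estimator computed from $N=n+1$ observations with the same regularizer. Fix $j$, and put
$$d=\tilde f-h_j,\qquad\kappa=\log(1/\pi_j),\qquad\epsilon=\|h_j-f^*\|_{L_2(P)}.$$

*Error on the sample.* First-order optimality of $\tilde\lambda$ gives
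$$\sum_{i\le N}(y_i-\tilde f(x_i))\,d(x_i)\ge J(\tilde\lambda)-J(e_j)\ge\langle c,\tilde\lambda\rangle-c_j-\sigma^2\kappa.$$
By (9), we may apply Lemma 13 to $A_j$. Since $Z'$ belongs to this event,
$$\sigma\sum_{i\le N}\varepsilon_i'd(x_i')=\sum_l\tilde\lambda_l\big(\zeta_l(Z')-\zeta_j(Z')\big)\le\langle c,\tilde\lambda\rangle-c_j.$$
Combine these inequalities and substitute $y_i-\tilde f(x_i)=\sigma\varepsilon_i+(f^*-h_j)(x_i)-d(x_i)$. We obtain
$$\sum_id(x_i)^2\le\sum_i(f^*-h_j)(x_i)\,d(x_i)+\sigma\sum_i\big(\varepsilon_id(x_i)-\varepsilon_i'd(x_i')\big)+\sigma^2\kappa.$$
Let $H^2=\mathbb E\sum_id(x_i)^2$. The Cauchy–Schwarz inequality and Lemma 13 with $B=2b$ give
$$H^2\le(\sqrt N\epsilon+2\sigma\sqrt\kappa)H+(2b\sigma+\sigma^2)\kappa.$$
Hence $H\le\sqrt N\epsilon+(3\sigma+b)\sqrt\kappa$. The observations are exchangeable, so
$$\mathbb E\big(\tilde f(x_N)-f^*(x_N)\big)^2\le\big(2\epsilon+(3\sigma+b)\sqrt{\kappa/N}\big)^2.\tag{11}$$

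*Error at a new point.* Condition on the first $n$ observations and on $x_N$. Let $v(s)$ be the minimum of the objective (1) subject to $f(x_N)=s$. The function $v$ is convex and is minimized at $\hat f(x_N)$. The value $\tilde f(x_N)$ minimizes $v(s)+\frac12(y_N-s)^2$. It must therefore lie between $\hat f(x_N)$ and $y_N$. Otherwise, moving it toward that interval would decrease the quadratic term without increasing $v$.

Put $\Delta=\hat f(x_N)-f^*(x_N)$, which does not depend on $\varepsilon_N$. If $\Delta\ne0$, then with conditional probability greater than $1/7$, the variable $\varepsilon_N$ has the sign of $\Delta$ and $|\varepsilon_N|\ge1$. On that event, $|\tilde f(x_N)-f^*(x_N)|\ge\min\{|\Delta|,\sigma\}$. Thus
$$\mathbb E\min\{\Delta^2,\sigma^2\}\le7\,\mathbb E\big(\tilde f(x_N)-f^*(x_N)\big)^2.$$
Since $|\Delta|\le2b$, we have $\Delta^2\le\max\{1,4b^2/\sigma^2\}\min\{\Delta^2,\sigma^2\}$. Also $\mathbb E\Delta^2=\mathbb E\|\hat f-f^*\|^2_{L_2(P)}$. The theorem now follows from (11). ∎

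Taking uniform weights on a net gives the following.

**Corollary 14.** *Let $\mathcal F$ be a class of functions bounded by $b$, with $L_2(P)$ covering numbers $\mathcal N(\epsilon)$. There is a convex regularizer, depending only on $\mathcal F,P,n$ and $\sigma$, such that*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat f-f^*\|^2_{L_2(P)}\le C\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{\sigma^2\log\mathcal N(\epsilon)}n\Big\},$$
*where $C$ depends only on $b/\sigma$.*

If $\log\mathcal N(\epsilon)\asymp\epsilon^{-p}$, this bound has order $n^{-2/(2+p)}$ and matches the lower bound of Yang and Barron (1999). This includes the range $p>2$, where least squares over $\mathcal F$ can be suboptimal. For slowly growing entropy, the bound can exceed the minimax rate. We leave open whether a sample-independent regularizer is optimal up to a constant for every bounded convex class under random design.

## 4 Example of MD on an RKBS

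Let $\mathcal F$ be a ball in an RKBS with bounded kernel, and choose the $h_j$ in $\mathcal F$. For $g\in\mathcal B^*$, the function $\lambda\mapsto\langle h_\lambda,g\rangle-J(\lambda)$ has the unique maximizer
$$\lambda_j\propto\pi_j\exp\big((\langle h_j,g\rangle-c_j)/\sigma^2\big).$$
So (10) is itself a mirror map, with $(\partial\Psi)^{-1}(g)=h_\lambda$. If $g,g'$ correspond to $f=h_\lambda$ and $f'=h_{\lambda'}$, Pinsker's inequality gives
$$\langle f-f',g-g'\rangle=\sigma^2\big(\mathrm{KL}(\lambda\|\lambda')+\mathrm{KL}(\lambda'\|\lambda)\big)\ge\frac{\sigma^2}{b^2}\|f-f'\|_\infty^2.\tag{12}$$
Thus $\Psi$ is $\alpha$-strongly convex on every sample, with $\alpha=\sigma^2/(nb^2)$. The iteration (3) takes the following form.

> **Algorithm 1: Mirror descent with transport weights**
>
> *Before sampling:* choose a net $h_1,\dots,h_M$, put $\pi_j=1/M$, and compute $c$ from (8).
>
> *Given the sample:* put $\widehat H_{ij}=h_j(x_i)$, $a_0=0$ and $\eta=\alpha/(1+\alpha)$. For $t=0,1,\dots$:
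>
> 1. $\lambda_t\leftarrow\operatorname{softmax}\big((\widehat H^\top a_t-c)/\sigma^2\big)$
> 2. $a_{t+1}\leftarrow(1-\eta)a_t+\eta\,(y-\widehat H\lambda_t)$
>
> *Return* $f_t=h_{\lambda_t}$.

**Convergence of Algorithm 1.** By (12) and Lemma 3,
$$\|f_t-\hat f\|_\infty\le\frac{b^2\sqrt n}{\sigma^2}(1+\alpha)^{-t}\big(|y|+b\sqrt n\big).$$
For fixed $b$ and $\sigma$, the mean square of this error is below $1/n$ after $O(n\log n)$ iterations. Each iteration costs $O(nM)$ operations, and $M$ is exponential in the metric entropy.

**Sobolev spaces.** Take $\mathcal B=W^{s,q}([0,1]^d)$ with $1<q<\infty$ and $sq>d$, and let $P$ be uniform. This is a reflexive RKBS with bounded kernel. Its unit ball has entropy of order $\epsilon^{-d/s}$ (Birman and Solomyak, 1967). Algorithm 1 therefore attains the minimax rate $n^{-2s/(2s+d)}$, including when $s<d/2$. This rate is classical for Sobolev balls. The algorithm reaches it using only a net of the ball, so the same construction applies to spaces for which no suitable basis or smoothing operator is known.

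## Appendix A. Technical Proofs

### A.1 Linear convergence: Proof of Lemma 3

For $a\in\mathbb R^n$, let $f_a=(\partial\Phi)^{-1}\big(\sum_ia_iK(x_i,\cdot)\big)$ and $U(a)=f_a(\mathbf x)$. Strong convexity on the sample gives
$$\langle U(a)-U(a'),a-a'\rangle\ge\alpha|U(a)-U(a')|^2.$$
It follows that both $\alpha U$ and $\mathrm{id}-\alpha U$ are 1-Lipschitz. The update in (3) is
$$a\mapsto(1+\alpha)^{-1}\big(a-\alpha U(a)\big)+\eta y.$$
It is a contraction with factor $(1+\alpha)^{-1}$. Its unique fixed point satisfies $\hat a=y-U(\hat a)$.

A function $f$ solves (1) exactly when $\sum_i(y_i-f(x_i))K(x_i,\cdot)\in\partial\Phi(f)$. Equivalently, $a=y-f(\mathbf x)$ is a fixed point and $f=f_a$. Hence $\hat f=f_{\hat a}$ is the unique solution, and both inequalities follow. ∎

### A.2 Range of the estimator: Proof of Lemma 6

We apply the maximum principle to the linearization of (5). Arguments of this kind go back to Caffarelli (2000). Calvez, Poyato and Santambrogio (2023) use one to bound the displacement of a transport map.

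Let $\Theta$ be the compact convex set. Fix $e\in\mathbb R^n$, and put $\beta=\max_{\theta\in\Theta}\langle\theta,e\rangle$. The posterior mean satisfies $\langle m(y),e\rangle\le\beta$. Define
$$w(y)=\langle T_\pi(y),e\rangle=\langle y,e\rangle-\partial_eu(y),\qquad\mathcal L\phi=\operatorname{tr}\big((D^2u)^{-1}D^2\phi\big)-\langle\nabla u,\nabla\phi\rangle.$$
Taking logarithms in (5) and differentiating along $e$ gives $\mathcal L(\partial_eu)=\langle m(y)-y,e\rangle$. Also $\mathcal L\langle y,e\rangle=-\partial_eu$. Therefore
$$\mathcal Lw=w-\langle m,e\rangle\ge w-\beta,\qquad\mathcal Lu=n-|\nabla u|^2\le n.$$

Since $u$ is convex and $\nabla u$ is onto, $u$ grows superlinearly. After adding a constant, we may assume $u\ge0$. The function $w$ is Lipschitz, so for each $s>0$ the function $w-su$ attains its maximum at some point $y_s$. At that point its gradient vanishes and its Hessian is negative semidefinite. Hence $\mathcal L(w-su)(y_s)\le0$, which gives $w(y_s)\le\beta+sn$. For every $y$,
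$$w(y)-su(y)\le w(y_s)-su(y_s)\le\beta+sn.$$
Letting $s\to0$ gives $\langle T_\pi(y),e\rangle\le\beta$. This holds for every $e$, so $T_\pi(y)\in\Theta$. ∎

### A.3 The coupling: Proof of Lemma 13

We combine the sequential coupling of Marton (1996) for the inputs with monotone transport for the noise. Let $Q$ be the law of $Z$ conditioned on $A$. Its relative entropy with respect to the law of $Z$ is at most $\kappa$.

Under $Q$, given the first $i-1$ pairs, let $q_i$ be the density of the next input with respect to $P$. Let $\nu_{i,x}$ be the conditional law of the next noise variable when that input is $x$. Put
$$\alpha_i=\int q_i\log q_i\,dP,\qquad\beta_i=\int q_i(x)\,\mathrm{KL}\big(\nu_{i,x}\|N(0,1)\big)\,dP(x).$$
The chain rule gives $\sum_i\mathbb E_Q(\alpha_i+\beta_i)\le\kappa$.

Taylor's formula gives $q\log q-q+1\ge(q-1)^2/(2\max\{1,q\})$ for $q\ge0$. Hence
$$\int\frac{(q_i-1)^2}{\max\{1,q_i\}}\,dP\le2\alpha_i.\tag{13}$$
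Let $\tau_{i,x}$ be the nondecreasing map carrying $N(0,1)$ to $\nu_{i,x}$, and let $\mu_i(x)$ be the mean of $\nu_{i,x}$. In one dimension this map attains $W_2$, so (F3) gives
$$\mu_i(x)^2\le\mathbb E\big(\varepsilon-\tau_{i,x}(\varepsilon)\big)^2\le2\,\mathrm{KL}\big(\nu_{i,x}\|N(0,1)\big).\tag{14}$$

*Construction.* We build $Z'$ one pair at a time, using fresh auxiliary randomness at each step. Evaluate $q_i$ and $\nu_{i,x}$ at the pairs $Z'_{<i}$ already built. Put $p_i=\int(1-q_i)_+\,dP=\int(q_i-1)_+\,dP$.

- With probability $\min\{1,q_i(x_i)\}$, set $x_i'=x_i$ and $\varepsilon_i'=\tau_{i,x_i}(\varepsilon_i)$.
- Otherwise, draw $x_i'$ with density $(q_i-1)_+/p_i$, and then draw $\varepsilon_i'$ from $\nu_{i,x_i'}$.

The pair $(x_i,\varepsilon_i)$ is independent of $Z'_{<i}$. It follows that $(x_i',\varepsilon_i')$ has the required conditional law, so $Z'\sim Q$.

*Estimate.* Condition on all of $Z$ and on $Z'_{<i}$. This fixes $d$ and does not affect the auxiliary randomness of step $i$. The conditional mean of $\varepsilon_id(x_i)-\varepsilon_i'd(x_i')$ is
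$$d(x_i)V_i-\frac{(1-q_i(x_i))_+}{p_i}\int\mu_i(x)\,d(x)\,(q_i(x)-1)_+\,dP(x),\tag{15}$$
where
$$V_i=\min\{1,q_i(x_i)\}\big(\varepsilon_i-\tau_{i,x_i}(\varepsilon_i)\big)+(1-q_i(x_i))_+\,\varepsilon_i.$$
The second term of (15) is taken to be zero when $p_i=0$.

Since $\min\{1,q\}^2\le q$, inequalities (13) and (14) give $\mathbb E[V_i^2\mid Z'_{<i}]\le4\beta_i+4\alpha_i$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_id(x_i)V_i\le2\sqrt\kappa\,\Big(\mathbb E\sum_id(x_i)^2\Big)^{1/2}.$$

In the second term of (15), bound $|d|$ by $B$ and then average over $x_i$ given $Z'_{<i}$. The prefactor has mean 1. By (13) and (14), the expected absolute value of this term is at most
$$B\int|\mu_i|(q_i-1)_+\,dP\le B\Big(\int q_i\mu_i^2\,dP\Big)^{1/2}\Big(\int_{q_i>1}\frac{(q_i-1)^2}{q_i}\,dP\Big)^{1/2}\le2B\sqrt{\alpha_i\beta_i}.$$
This is at most $B(\alpha_i+\beta_i)$. Summing over $i$ and taking expectations gives at most $B\kappa$. ∎
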